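# Input-output stability and the limits of learning dynamic systems from one trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning theory usually assumes independent examples, whereas system identification relies on a single trajectory. Stability of the systems is expected to make up for the lack of independence. We determine which notion of stability does so, and how much is lost under the others, for nonlinear systems with infinite memory and without mixing assumptions. For every class of systems with bounded incremental $\ell_2$ gain, one trajectory and independent experiments have the same minimax risk, up to constant factors in risk and sample size. This fails for every other $\ell_p$ gain. For classes with metric entropy $O(\varepsilon^{-\beta})$ and bounded incremental $\ell_p$ gain, $2<p<\infty$, the classical rate $N^{-2/(2+\beta)}$ becomes exactly $(N\log^{p/2}N)^{-2/(p+\beta)}$ in the worst case. Incremental BIBO stability gives exactly $1/\log N$. BIBO stability alone gives no rate, even in a one-dimensional reproducing kernel Hilbert space (RKHS). The main tool is a decoupling inequality that exploits time invariance. Finally, we extend the usual bias-variance bound to regularization networks in incrementally $\ell_2$ stable RKHSs.

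## 1 Introduction

A causal time-invariant system is a function $f$ of the past input $x_t=[u_t\ u_{t-1}\ \ldots]^T$. Its identification is therefore a regression problem with examples $(x_t,y_t)$. Given a RKHS $\mathcal H$, one can for instance use the regularization network (RN)

$$\hat g=\arg\min_{g\in\mathcal H}\ \frac1N\sum_{t=1}^N (y_t-g(x_t))^2+\gamma\|g\|_{\mathcal H}^2 .\tag{1}$$

The best attainable accuracy is well understood for independent examples, see e.g. [2]. Along a trajectory, however, $x_t$ determines all the previous input locations. The examples are then not mixing, even when $u$ is white noise.

Pillonetto [1] developed this viewpoint through RKHSs of dynamic systems. He gave conditions under which such spaces contain only BIBO stable systems, proved consistency of (1) under a covariance summability assumption, and pointed to a link between stability and consistency. This raises a basic question: what does stability, by itself, guarantee about learning from one trajectory?

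Later work provides sufficient conditions for fast learning. The closest is that of Ziemann, Sandberg and Matni [3]. They recover the independent-data rate for classes with sup-norm entropy exponent below 2, assuming sub-Gaussian time averages. They verify this assumption for mixing Markov chains and for exponentially incrementally stable dynamics with observed state. In particular, the idea that incremental stability can replace mixing appears there.

Sharp rates under mixing and norm comparison assumptions are obtained in [4,5]. Contracting reservoir systems with weakly dependent inputs are treated in [6], and RNs for uniformly ergodic Markov chains in [7]. Trajectories and independent samples are compared for linear regression in [8]. To our knowledge, neither the necessity of a given stability notion nor the exact cost of another one has been established.

This paper contains the following results.

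- For every class with bounded incremental $\ell_2$ gain, one trajectory is as informative as independent experiments. No convexity, entropy, state-space or memory decay assumption is needed. Among all $p\in[1,\infty]$, only $p=2$ has this property (Theorem 6).
- For every $p\in[2,\infty]$, we find the exact worst-case learning rate under an incremental $\ell_p$ gain bound, including logarithmic factors (Theorem 7).
- RKHS stability in the sense of [1] implies no learning rate (Proposition 5). Incremental $\ell_2$ stability instead gives finite-sample bounds and consistency of the RN, also for systems outside $\mathcal H$ (Proposition 10).

Section 2 fixes the setting. Section 3 compares the two kinds of experiment, Section 4 derives the rates and Section 5 deals with RNs. The longer proofs are in the Appendix. Throughout, we consider discrete-time output error models with Gaussian measurement noise.

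## 2 Brief overview on gains and risks

A *system* is a Borel function $f:\mathbb R^\infty\to\mathbb R$. It induces the time-invariant map $u\mapsto (f(x_t))_{t\in\mathbb Z}$. We write $x(k)$ for the component of $x$ at lag $k\ge0$. The following notion goes back to Zames [9].

**Definition 1 (Incremental gain).** Let $\Psi:\mathbb R^{\mathbb Z}\to\mathbb R^{\mathbb Z}$ be a time-invariant Borel map. Its incremental $\ell_p$ gain $\Gamma_p(\Psi)$ is the least $L$ such that

$$\|\Psi(u+h)-\Psi(u)\|_p\le L\|h\|_p\qquad\forall u\in\mathbb R^{\mathbb Z},\ h\in\ell_p .\tag{2}$$

The gain $\Gamma_p(f)$ of a system is that of the induced map. For a class $\mathcal F$, we set $\Gamma_p(\mathcal F)=\sup_{f\in\mathcal F}\Gamma_p(f)$.

Some maps, like IIR filters, are defined only on a set of probability one that is invariant under shifts and $\ell_p$ perturbations. These are extended by zero.

The case $p=\infty$ is incremental BIBO stability. A BIBO stable linear system satisfies $\Gamma_2\le\Gamma_\infty<\infty$, so the differences found below are nonlinear phenomena.

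**Definition 2 (Admissible input).** Let $\xi=(\xi_t)_{t\in\mathbb Z}$ be independent standard Gaussians. The input is *$p$-admissible* if $u=\Psi(\xi)$ with $\Gamma_p(\Psi)\le1$. It is *white* if $u=\xi$.

The map $\Psi$ need not be causal, and $\xi$ need not be observed. Up to scaling, i.i.d. uniform noise is $p$-admissible for every $p$, and every stationary Gaussian process with bounded spectral density is 2-admissible.

Let $\mu_x$ be the law of $x_t$. All systems are assumed to lie in $\mathcal L_2^{\mu_x}$, and we write

$$\|f\|_x^2=\int f^2d\mu_x,\qquad \|f\|_N^2=\frac1N\sum_{t=1}^Nf^2(x_t).$$

The data are $\{x_t,y_t\}_{t=1}^N$, with

$$y_t=f(x_t)+e_t .\tag{3}$$

The $e_t$ are independent $\mathcal N(0,\sigma^2)$ variables, $\sigma>0$, independent of the noise generating the inputs.

**Definition 3 (Minimax risks).** The quantity $\inf_{\hat g}\sup_{f\in\mathcal F}\mathbb E\|\hat g-f\|_x^2$ is denoted by $R_N^{\rm tr}(\mathcal F)$ when $x_1,\dots,x_N$ come from one trajectory. It is denoted by $R_N^{\rm ind}(\mathcal F)$ when they are drawn independently from $\mu_x$.

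Estimators may depend on $\mathcal F$, $\sigma$ and the input law. The letters $C,c$ denote positive constants that may change from line to line, and $|\cdot|$ is the Euclidean norm.

## 3 One trajectory versus independent experiments

### 3.1 The BIBO stable scenario

**Lemma 4 (One-dimensional classes).** Let $|f|\le1$, $\|f\|_x>0$ and $\mathcal F=\{\theta f:|\theta|\le1\}$. Then

$$R_N^{\rm ind}(\mathcal F)\le\frac{1+\sigma^2}{N},\qquad R_N^{\rm tr}(\mathcal F)\ge\|f\|_x^2\ \mathbb P\big(f(x_1)=\dots=f(x_N)=0\big).$$

**Proof:** With independent data, $\hat\theta=\sum_ty_tf(x_t)/(N\|f\|_x^2)$ is unbiased and has variance at most $(1+\sigma^2)/(N\|f\|_x^2)$. For the lower bound, take $\theta$ uniform on $\{\pm1\}$. On the stated event, its posterior is still uniform. ∎

The next result is a counterpart of the arbitrarily slow convergence of ergodic averages [10].

**Proposition 5 (RKHS stability gives no rate).** Let the input be white and let $a_N\in(0,1]$ tend to zero. There is a one-dimensional RKHS with $\mathcal K(x,x)\le1$, hence stable in the sense of [1], whose unit ball satisfies

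$$R_N^{\rm ind}\le(1+\sigma^2)/N,\qquad R_N^{\rm tr}\ge a_N/16\qquad\forall N.$$

**Proof:** For $j\ge1$, choose a positive integer $m_j$ such that $m_j\ge2N$ whenever $a_N>2^{-j}$. Choose $\tau_j$ such that the maximum of $m_j$ input samples exceeds $\tau_j$ with probability $2^{-j-1}$. Define

$$f(x)=\prod_{j\ge1}\mathbf 1\Big\{\max_{k<m_j}x(k)\le\tau_j\Big\},\qquad\mathcal K(x,a)=f(x)f(a).$$

Then $\|f\|_x^2\ge1/2$. Given $N$, let $2^{-j}<a_N\le2^{-j+1}$. The windows of length $m_j$ ending at times $1,\dots,N$ share at least $m_j/2$ samples. One of these exceeds $\tau_j$ with probability at least $2^{-j-2}\ge a_N/8$. On this event every $f(x_t)$ vanishes, and Lemma 4 applies. ∎

The consistency proof in [1] yields a polynomial rate. Its covariance assumption therefore cannot be deduced from RKHS stability.

### 3.2 The incrementally stable scenario

**Theorem 6 (Equivalence holds exactly for $p=2$).**

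(a) There is a universal constant $C$ such that, for every 2-admissible input, every class with $\Gamma_2(\mathcal F)\le L$ and all $n\ge C(1+L^2/\sigma^2)N$,

$$R_n^{\rm tr}(\mathcal F)\le C R_N^{\rm ind}(\mathcal F),\qquad R_n^{\rm ind}(\mathcal F)\le C R_N^{\rm tr}(\mathcal F).$$

(b) Let the input be white, fix $\sigma$, and let $p\in[1,\infty]$, $p\ne2$. There is no constant $C$ such that $R_n^{\rm tr}(\mathcal F)\le CR_N^{\rm ind}(\mathcal F)$ for all $n\ge CN$ and all classes with $\Gamma_p(\mathcal F)\le1$. This remains true if all systems are required to satisfy $|f|\le1$.

The estimator used for (a) is least squares over a net of $\mathcal F$. The proof combines Gaussian concentration with a counting argument in the style of Le Cam and Birgé [11].

## 4 Learning rates under incremental stability

### 4.1 The sharp rates

Let $H(\varepsilon)$ be the logarithm of the least number of $\|\cdot\|_x$ balls of radius $\varepsilon$, centered in $\mathcal F$, that cover $\mathcal F$. For $\beta>0$, consider the usual nonparametric condition

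$$H(\varepsilon)\le H_0\,\varepsilon^{-\beta},\qquad 0<\varepsilon\le1,\tag{4}$$

and define

$$r_N=\begin{cases}N^{-2/(2+\beta)}&p=2,\\ \big(N\log^{p/2}N\big)^{-2/(p+\beta)}&2<p<\infty,\\ 1/\log N&p=\infty.\end{cases}\tag{5}$$

**Theorem 7 (Stability determines the rate).** Let $2\le p\le\infty$ and $\beta>0$.

(a) If the input is $p$-admissible, $\Gamma_p(\mathcal F)\le L$ and (4) holds, then for $N\ge N_0$

$$R_N^{\rm tr}(\mathcal F)\le Cr_N,\qquad R_N^{\rm ind}(\mathcal F)\le CN^{-2/(2+\beta)}.$$

Here $C$ and $N_0$ depend only on $(p,\beta,L,\sigma,H_0)$.

(b) For white input, there is a single class with $\Gamma_p(\mathcal F)\le1$, satisfying (4) for some $H_0$, such that $R_N^{\rm tr}(\mathcal F)\ge cr_N$ for all large $N$.

Thus the gain index $p$ replaces the 2 in the denominator of the classical exponent. The mechanism behind (b) is that a system of unit $\ell_p$ gain can hold a random value of size $m^{-1/p}/\sqrt{\log m}$ for about $m$ steps. A trajectory then displays only about $N/m$ such values. Part (a) shows that no stable class can do worse, however long its memory.

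### 4.2 A decoupling inequality

For $0<\delta\le1/2$, set

$$\psi_2(\delta)=\delta,\qquad\psi_p(\delta)=\frac{\delta^{2/p}}{\log(1/\delta)}\quad(2<p\le\infty).$$

**Proposition 8 (Decoupling).** Let $2\le p\le\infty$ and let the input $u=\Psi(\xi)$ be $p$-admissible. Let $g_1,\dots,g_M$, $M\ge2$, have $\ell_p$ gain at most $L$, and assume $\delta=(\log M)/N\le1/2$. Let $A,B\in\{1,\dots,M\}$ be random indices, each of which is independent of $\xi$. The pair $(A,B)$ may depend on $\xi$. Then, along one trajectory,

$$\Big|\big(\mathbb E\|g_A-g_B\|_x^2\big)^{1/2}-\big(\mathbb E\|g_A-g_B\|_N^2\big)^{1/2}\Big|\le C_pL\sqrt{\psi_p(\delta)}.\tag{6}$$

For independent experiments, with $\xi$ collecting their $N$ driving noises, (6) holds with $\psi_2$ in place of $\psi_p$.

Unlike the decoupling estimates in [3,12], this result assumes no sub-Gaussian bound on time averages. Its proof uses the Gaussian rotation of Maurey and Pisier [13]. The logarithm comes from hypercontractivity, in the spirit of Talagrand [14]. For $p=\infty$ we use Friedgut's junta argument [15], whose continuous versions appear in [16,17].

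**Proposition 9 (Finite-sample bound).** Let $2\le p\le\infty$, let the input be $p$-admissible and let $\Gamma_p(\mathcal F)\le L$. Suppose that balls of radius $\varepsilon$ centered at $g_1,\dots,g_M\in\mathcal F$ cover $\mathcal F$, with $M\ge2$ and $\delta=(\log M)/N\le1/2$. Then

$$R_N^{\rm tr}(\mathcal F)\le C(\varepsilon^2+\sigma^2\delta)+C_pL^2\psi_p(\delta).\tag{7}$$

The same holds for $R_N^{\rm ind}$ with $\psi_2$ in place of $\psi_p$.

**Proof:** The law $P_0$ of the data for $f=0$ dominates all the other data laws. Estimators with values in the closed convex hull of $\mathcal F$ form a bounded, closed and convex subset of the Hilbert space $L^2(P_0;\mathcal L_2^{\mu_x})$. This set is weakly compact. Each risk is convex and, by Fatou's lemma, lower semicontinuous, hence weakly lower semicontinuous. By the minimax theorem [18], it suffices to bound the Bayes risk of every finitely supported prior.

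Draw $f$ from such a prior, generate the data, and draw $f'$ from the posterior. The Bayes risk is $\frac12\mathbb E\|f-f'\|_x^2$. The likelihood depends on $\xi$ only through the observed $x_t$. Hence $f$ and $f'$ are conditionally i.i.d. given $\xi$ and the outputs. In particular $(f',\xi)$ has the law of $(f,\xi)$, so $f'$ is also independent of $\xi$.

Let $g_A$ and $g_B$ be the centers nearest to $f$ and $f'$. Each of $A,B$ is independent of $\xi$. Moreover, $f-g_A$ and $f'-g_B$ have mean square norm at most $\varepsilon^2$, both in $\|\cdot\|_x$ and in $\|\cdot\|_N$.

Let $\tilde g$ be the least squares estimate among the centers, and put $D=\|\tilde g-f\|_N$ and $D_0=\|g_A-f\|_N$. Then

$$D^2-D_0^2\le2\langle e,\tilde g-g_A\rangle_N\le2\sigma W(D+D_0)/\sqrt N .$$

Here, given $(f,\xi)$, $W$ is the largest modulus of at most $M$ standard Gaussians, so $\mathbb EW^2\le C\log M$. It follows that $\mathbb ED^2\le C(\varepsilon^2+\sigma^2\delta)$. The posterior mean also minimizes the in-sample error, whence

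$$\mathbb E\|f-f'\|_N^2\le2\,\mathbb ED^2 .$$

The triangle inequality and (6) now give (7). ∎

Theorem 7(a) follows by taking $\varepsilon^2=r_N$ and $M=\lceil\exp(H_0\varepsilon^{-\beta})\rceil$. Indeed, $\delta\asymp\varepsilon^{-\beta}/N$ and $\log(1/\delta)\asymp\log N$, so each term in (7) is $O(r_N)$. For $R_N^{\rm ind}$, take $\varepsilon^2=N^{-2/(2+\beta)}$.

## 5 Consistency of regularization networks

As in [1], let $\mathcal K(x,a)=\sum_j\zeta_j\rho_j(x)\rho_j(a)$. The $\rho_j$ are orthonormal in $\mathcal L_2^{\mu_x}$, the $\sqrt{\zeta_j}\rho_j$ form an orthonormal basis of $\mathcal H$, and $\zeta_1\ge\zeta_2\ge\dots$ are summable. Given the true system $f$, define

$$\mathcal A(\gamma)=\min_{g\in\mathcal H}\big\{\|g-f\|_x^2+\gamma\|g\|_{\mathcal H}^2\big\},\qquad d(\gamma)=\sum_j\frac{\zeta_j}{\zeta_j+\gamma},\qquad\tau_n=\sum_{j>n}\zeta_j .$$

**Proposition 10 (RNs in incrementally stable RKHSs).** Let the input be 2-admissible and let every $g\in\mathcal H$ have finite $\ell_2$ gain. Then there is $L>0$ such that $\Gamma_2(g)\le L\|g\|_{\mathcal H}$ on $\mathcal H$. Put $\gamma_N=\min_{n\ge1}(L^2n/N+\tau_n)$, which tends to zero. For every $f\in\mathcal L_2^{\mu_x}$ and $\gamma>0$, the RN computed from one trajectory satisfies

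$$\big(\mathbb E\|\hat g-f\|_x\big)^2\le C\Big(1+\frac{\gamma_N}{\gamma}\Big)\Big(\mathcal A(\gamma)+\frac{\sigma^2d(\gamma)}N\Big),\tag{8}$$

with $C$ universal. If $\gamma\to0$ and $\gamma\ge\gamma_N$, the RN is consistent for every $f$ in the $\mathcal L_2^{\mu_x}$ closure of $\mathcal H$.

The true system need not be stable. The last factor in (8) is the bias-variance expression familiar from independent data.

If $\|f\|_{\mathcal H}\le1$, one can apply (8) to the kernel truncated to $n$ terms, with $\gamma=L^2n/N$. The bound becomes $C(\zeta_{n+1}+(\sigma^2+L^2)n/N)$. For $\zeta_j\asymp j^{-b}$, $b>1$, the best $n$ gives the independent-data rate $N^{-b/(b+1)}$ [2].

**Remark 11 (A test on the kernel).** A condition of the kind used in [19,20] is

$$\|\mathcal K_x-\mathcal K_a\|_{\mathcal H}^2\le\sum_kw_k(x(k)-a(k))^2,\qquad w_k\ge0,\quad\sum_kw_k<\infty .$$

By the reproducing property, it allows $L^2=\sum_kw_k$. The nonlinear stable spline kernel of [1] passes this test for bounded inputs, once it is composed with a saturation outside the input range. Indeed, its feature map is a Lipschitz function of $K_\alpha^{1/2}x$ on bounded sets, where $K_\alpha(i,j)=\alpha^{\max(i,j)}$ and $0<\alpha<1$. One can then take $w_k=C\sum_jK_\alpha(k,j)$.

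## 6 Conclusions

The statistical value of one trajectory depends on the norm in which stability is measured. A bound on the incremental energy gain makes it equivalent to independent experiments, and no other $\ell_p$ gain does. For $p>2$ the worst-case loss is given exactly by (5), while BIBO stability allows arbitrarily slow learning.

The exact rates for $1\le p<2$ are not determined here. Also, the estimators behind Theorems 6 and 7 use the input law and are not claimed to be computationally efficient.

## Appendix

We use the following standard facts.

- *Lipschitz functions of Gaussians* [21, Chs. 4–5]. Let $X(\xi)$ be Borel, with $|X(\xi+h)-X(\xi)|\le\Lambda\|h\|_2$. Then $\operatorname{Var}X\le\Lambda^2$ and $\mathbb P(|X-\mathbb EX|>z)\le2e^{-z^2/(2\Lambda^2)}$. Also, $X$ is a.s. differentiable along $\ell_2$, and $(X,\nabla X)$ is an $L^2$ limit of pairs $(X_k,\nabla X_k)$ with $X_k$ smooth and depending on finitely many coordinates.
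- *Hypercontractivity* [22]. Let $T_\lambda q(z)=\mathbb E\,q(\lambda z+\sqrt{1-\lambda^2}\,\xi)$, $0<\lambda<1$. Then $\|T_\lambda q\|_{L^r}\le\|q\|_{L^{1+\lambda^2(r-1)}}$ for $r>1$, under the Gaussian measure.
- *Testing bounds* [23, Ch. 2]. If $M\ge2$ laws have Kullback–Leibler divergence at most $I$ from a common law, every test among them has average error at least $1-(I+\log2)/\log M$ (Fano). For two laws with divergence $I$, the two error probabilities sum to at least $e^{-I}/2$ (Bretagnolle–Huber).

In both kinds of experiment, the divergence between the data laws of $f$ and $g$ is $N\|f-g\|_x^2/(2\sigma^2)$.

Suppose the input is 2-admissible and $\Gamma_2(g)\le L$. In both kinds of experiment, $\|g\|_N$ is then $\Lambda$-Lipschitz in the driving noise, with $\Lambda=L/\sqrt N$. By the variance bound, its mean is within $\Lambda$ of $\|g\|_x$. Since $(z-\Lambda)_+^2\ge z^2/2-\Lambda^2$, we get

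$$\mathbb P\big(\big|\|g\|_N-\|g\|_x\big|>z\big)\le4e^{-Nz^2/(4L^2)}.\tag{9}$$

Finally, let $W$ be the largest of $m\ge2$ independent standard Gaussians, and let $G$ be its distance from the second largest. Writing $\phi,\Phi$ for the normal density and distribution function, Jensen's inequality gives

$$\mathbb P(G>z)=m\int\phi(w+z)\Phi(w)^{m-1}dw=\mathbb Ee^{-zW-z^2/2}\ge e^{-z\sqrt{2\log m}-z^2/2}.\tag{10}$$

### Proof of Theorem 6

**Part (a).** Let $\varepsilon^2$ exceed the minimax risk with $N$ data in either experiment, assumed finite. Put $s^2=\sigma^2/N$. Let $\mathcal G$ be a maximal $4\varepsilon$-separated subset of $\mathcal F$, which is countable. Given the true $f$, choose $g_0\in\mathcal G$ with $\|f-g_0\|_x\le4\varepsilon$, and write $d_g=\|g-g_0\|_x$.

We first count the points of $\mathcal G$. An estimator with risk at most $\varepsilon^2$ identifies each element of $\mathcal G$ with probability at least $3/4$. Fano's inequality therefore gives

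$$\#\{g\in\mathcal G:d_g^2\le s^2z\}\le3e^{z}\qquad\forall z\ge0.$$

The same estimator distinguishes $g\ne g_0$ from $g_0$ with errors at most $4\varepsilon^2/d_g^2$. Hence $d_g^2e^{-d_g^2/(2s^2)}\le16\varepsilon^2$. Combining the two bounds,

$$\sum_{g\in\mathcal G}d_g^2e^{-3d_g^2/s^2}\le16\varepsilon^2\int_0^\infty\tfrac52e^{-5z/2}\,3e^z\,dz=80\varepsilon^2.\tag{11}$$

Now collect $n\ge(96+3072L^2/\sigma^2)N$ data in the other experiment. Fix $g$ with $d_g\ge32\varepsilon$. Apply (9) to $g-f$ and $g_0-f$, whose gains are at most $2L$, with $z=d_g/8$. Outside an event of probability at most $8e^{-nd_g^2/(1024L^2)}$,

$$D:=\|g-f\|_n\ge\tfrac34d_g,\qquad D_0:=\|g_0-f\|_n\le\tfrac14d_g .$$

The system $g$ fits the data at least as well as $g_0$ only if $2\langle e,g-g_0\rangle_n\ge D^2-D_0^2$. Given inputs satisfying the last display, this has probability at most

$$e^{-n(D-D_0)^2/(8\sigma^2)}\le e^{-nd_g^2/(32\sigma^2)}.$$

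Its total probability is thus at most $9e^{-3d_g^2/s^2}$.

By the counting bound and Borel–Cantelli, only finitely many $g$ fit as well as $g_0$. So a least squares estimate $\hat g\in\mathcal G$ exists a.s. By (11),

$$\mathbb E\|\hat g-g_0\|_x^2\le(32\varepsilon)^2+720\varepsilon^2 .$$

Hence $\mathbb E\|\hat g-f\|_x^2\le C\varepsilon^2$. Letting $\varepsilon^2$ decrease to the minimax risk proves (a).

**Part (b).** For $p>2$, use the class built below for Theorem 7(b), whose elements are bounded by one. Its trajectory risk is at least $cr_N$, while its independent risk is $O(N^{-2/(2+\beta)})=o(r_N)$.

Let $1\le p<2$. For a trajectory of length $n$, put $m=20n$ and $l=\lceil m^{p/2}\rceil$. Define

$$\chi(x)=\min\Big\{1,\Big(x(l)-\max_{k\le2l,\,k\ne l}x(k)\Big)_+\Big\},\qquad Z(x)=\frac1{\sqrt m}\sum_{k=2l+1}^{2l+m}x(k),$$

and let $f=\chi\cdot\min\{1,Z_+\}$. For any input, the times at which $\chi(x_t)>0$ are more than $l$ apart. For inputs $u$ and $u'=u+h$,

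$$|f(x_t)-f(x_t')|\le|\chi(x_t)-\chi(x_t')|+\chi(x_t)|Z(x_t)-Z(x_t')|.$$

The first term is at most $2\max_{k\le2l}|h_{t-k}|$. It is nonzero at no more than four of any $2l+1$ consecutive times, so its $\ell_p$ norm is at most $8\|h\|_p$. By Hölder's inequality, the $p$-th powers of the second term sum to at most

$$m^{p/2-1}(m/l+1)\|h\|_p^p\le2\|h\|_p^p .$$

Thus $\Gamma_p(f)\le10$.

We have $\mathbb P(Z(x_1)\le-1)>0.15$. Kolmogorov's maximal inequality gives

$$\mathbb P\Big(\max_{t\le n}|Z(x_t)-Z(x_1)|\ge1\Big)\le2n/m=0.1.$$

So $f$ vanishes on the whole trajectory with probability at least $0.05$.

The variables $\chi$ and $Z$ are independent. Exchangeability and (10) then give $\|f\|_x^2\ge c/(l\log(2l+1))$. Lemma 4, applied to $f/10$, yields

$$R_n^{\rm tr}\ge c\,n^{-p/2}/\log(2n),\qquad R_N^{\rm ind}\le(1+\sigma^2)/N.$$

For $n=\lceil CN\rceil$ and $N\to\infty$, these bounds contradict $R_n^{\rm tr}\le CR_N^{\rm ind}$. ∎

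### Proof of Proposition 8

Let $F_a(\xi)=(g_a(x_1),\dots,g_a(x_N))\in\mathbb R^N$. Since $p\ge2$, each component is $L$-Lipschitz along $\ell_2$. Let $J_a$ be the Jacobian of $F_a$. Steps 1 and 2 hold for arbitrary Lipschitz maps $F_a$.

**Step 1: interpolation.** Let $\xi'$ be a copy of $\xi$ independent of $(\xi,A,B)$, and set

$$\xi^\theta=\xi\cos\theta+\xi'\sin\theta,\qquad v^\theta=-\xi\sin\theta+\xi'\cos\theta,\qquad\bar v=\mathbb E[v^\theta\mid\xi^\theta,A,B].$$

Define $V(\theta)^2=\mathbb E|(F_A-F_B)(\xi^\theta)|^2$. The left side of (6) is $|V(\pi/2)-V(0)|/\sqrt N$.

The function $V^2$ is absolutely continuous, and

$$(V^2)'(\theta)=2\,\mathbb E\big\langle(F_A-F_B)(\xi^\theta),(J_A-J_B)(\xi^\theta)v^\theta\big\rangle .$$

For smooth maps of finitely many coordinates, this is the chain rule. Its integrated form extends by $L^2$ approximation, because $(A,B)$ takes finitely many values and $\xi^\theta,v^\theta$ are independent standard Gaussian sequences.

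By conditioning, $v^\theta$ can be replaced by $\bar v$. Cauchy–Schwarz then gives

$$|V(\pi/2)-V(0)|\le\int_0^{\pi/2}(Q_A+Q_B)\,d\theta,\qquad Q_A^2=\mathbb E|J_A(\xi^\theta)\bar v|^2,\tag{12}$$

with $Q_B$ defined likewise. By symmetry it suffices to bound $Q_A$.

**Step 2: the information in $\bar v$.** We condition on $A=a$ and derive bounds that do not depend on $a$. Since $A$ is independent of $\xi$, the sequences $\xi^\theta,v^\theta$ remain independent and standard.

Let $\pi_b=\mathbb P(B=b\mid\xi^\theta)$. On $\{B=b\}$, Jensen's inequality gives $e^{\langle h,\bar v\rangle}\le e^{|h|^2/2}/\pi_b$ for every finitely supported $h$. Optimizing over $h$ yields $|\bar v|^2\le2\log(1/\pi_b)$. Conditional expectation also reduces second moments. Therefore $\Sigma=\mathbb E[\bar v\bar v^T\mid\xi^\theta]$ satisfies

$$0\preceq\Sigma\preceq I,\qquad\operatorname{tr}\Sigma\le2\log M=2N\delta.\tag{13}$$

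If all the $F_a$ are $\Lambda$-Lipschitz from $\ell_2$ to $\mathbb R^N$, then (12) and (13) imply

$$|V(\pi/2)-V(0)|\le\pi\Lambda\sqrt{2N\delta}.\tag{14}$$

This settles the case $p=2$ and the case of independent experiments, where $\Lambda=L$.

**Step 3: smoothing of the diagonal of $\Sigma$.** Let $2<p<\infty$, $\eta=1-2/p$ and $\lambda=\cos\theta\in(0,1)$. Put $q_b(\xi)=\mathbb P(B=b\mid\xi,A=a)$. For a standard Gaussian sequence $v$, define

$$U_j^\lambda q(z)=\mathbb E\big[v_j\,q(\lambda z+\sqrt{1-\lambda^2}\,v)\big].$$

Since $\xi=\xi^\theta\cos\theta-v^\theta\sin\theta$, the entry $\Sigma_{jj}$ equals $\varphi_j^\lambda(\xi^\theta)$, where

$$\varphi_j^\lambda=\sum_b\frac{(U_j^\lambda q_b)^2}{T_\lambda q_b}\qquad(0/0=0).$$

By (13), $0\le\varphi_j^\lambda\le1$ and $\sum_j\varphi_j^\lambda\le2N\delta$ for every $\lambda$.

Write $v=(\sqrt\lambda\,v'+v'')/\sqrt{1+\lambda}$ with $v',v''$ independent and standard. Then

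$$\lambda z+\sqrt{1-\lambda^2}\,v=\sqrt\lambda\big(\sqrt\lambda\,z+\sqrt{1-\lambda}\,v'\big)+\sqrt{1-\lambda}\,v''$$

and $\mathbb E[v''_j\mid v]=v_j/\sqrt{1+\lambda}$. Consequently

$$T_\lambda=T_{\sqrt\lambda}T_{\sqrt\lambda},\qquad U_j^\lambda=\sqrt{1+\lambda}\ T_{\sqrt\lambda}U_j^{\sqrt\lambda}.$$

Cauchy–Schwarz now gives $\varphi_j^\lambda\le2T_{\sqrt\lambda}\varphi_j^{\sqrt\lambda}$.

Let $\kappa_j=\mathbb E\varphi_j^{\sqrt\lambda}$, so that $\kappa_j\le1$ and $\sum_j\kappa_j\le2N\delta$. Apply hypercontractivity with exponents $p/2$ and $r_0=1+\lambda(p/2-1)$. Using $\varphi_j^{\sqrt\lambda}\le1$ and $p/(2r_0)\ge1+\eta(1-\lambda)$, we obtain

$$\mathbb E\,\Sigma_{jj}^{p/2}\le2^{p/2}\kappa_j^{p/(2r_0)}\le2^{p/2}\kappa_j^{1+\eta(1-\lambda)}.\tag{15}$$

**Step 4: the case $2<p<\infty$.** The Jacobian $J=J_a(\xi^\theta)$, with columns $J^{(j)}$, satisfies

$$|Jh|^2\le N^\eta L^2\|h\|_p^2\quad(h\in\ell_2),\qquad\mathbb E|J^{(j)}|^2\le L^2.\tag{16}$$

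The first bound follows from (2) and Hölder's inequality. The second uses time invariance. If $X(\xi)=g_a(x_0)$, then

$$\mathbb E|J^{(j)}|^2=\sum_{t=1}^N\mathbb E(\partial_{j-t}X)^2\le\mathbb E|\nabla X|^2\le L^2 .$$

Let $S=\{j:\kappa_j>\delta^{\eta/2}\}$. This set is deterministic and has at most $2N\delta^{1-\eta/2}$ elements. Split $\bar v=\bar v_S+\bar v_{S^c}$ accordingly. Since $\Sigma\preceq I$,

$$\mathbb E|J\bar v_S|^2\le\sum_{j\in S}\mathbb E|J^{(j)}|^2\le2L^2N\delta^{2/p}\delta^{\eta/2}.$$

Given $\xi^\theta$, let $\omega$ be a centered Gaussian vector whose covariance is the restriction of $\Sigma$ to $S^c$. The squared $L^p$ norm of a standard Gaussian is at most $p$. Hence (16), Jensen's inequality and (15) give

$$\begin{aligned}\mathbb E|J\bar v_{S^c}|^2=\mathbb E|J\omega|^2&\le pN^\eta L^2\Big(\sum_{j\notin S}\mathbb E\,\Sigma_{jj}^{p/2}\Big)^{2/p}\\&\le4pL^2N\delta^{2/p}\delta^{\eta^2(1-\lambda)/p}.\end{aligned}$$

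Since $1-\cos\theta\ge\theta^2/3$ on $[0,\pi/2]$,

$$Q_A\le L\sqrt N\,\delta^{1/p}\Big(\sqrt2\,\delta^{\eta/4}+2\sqrt p\,e^{-\eta^2\theta^2\log(1/\delta)/(6p)}\Big).$$

The integral of the bracket over $[0,\pi/2]$ is at most $C_p/\sqrt{\log(1/\delta)}$. Now (12) gives (6).

**Step 5: the case $p=\infty$.** Here $X(\xi)=g_a(x_0)$ satisfies $\sum_k|\partial_kX|\le L$ a.s. Let $K=\delta^{-1/2}$ and

$$S=\{k:\mathbb E|\partial_kX|>L/K\},\qquad\tilde X=\mathbb E[X\mid\xi_k,\ k\in S].$$

Then $|S|\le K$. Expand $X$ in normalized Hermite polynomials, with coefficients $X_\alpha$. Since $\sum_\alpha|\alpha|X_\alpha^2=\mathbb E|\nabla X|^2\le L^2$, for any $D>0$

$$\begin{aligned}\mathbb E(X-\tilde X)^2&\le\frac{L^2}D+\sum_{k\notin S}\sum_{|\alpha|\le D}\alpha_kX_\alpha^2\\&\le\frac{L^2}D+2^D\sum_{k\notin S}\|T_{1/\sqrt2}\,\partial_kX\|_{L^2}^2\\&\le\frac{L^2}D+2^DL^{2/3}\sum_{k\notin S}(\mathbb E|\partial_kX|)^{4/3}\ \le\ L^2\Big(\frac1D+2^DK^{-1/3}\Big).\end{aligned}$$

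The third inequality uses hypercontractivity from $L^{3/2}$ to $L^2$ and $|\partial_kX|\le L$. With $D=(\log_2K)/6$, the bound is at most $CL^2/\log(1/\delta)$.

Let $\tilde F_a$ collect the $N$ time shifts of $\tilde X$. Replacing every $F_a$ by $\tilde F_a$ changes $V(0)$ and $V(\pi/2)$ by at most $CL\sqrt{N/\log(1/\delta)}$, because each of $A,B$ is independent of $\xi$ and of $\xi'$.

Finally, $|\tilde X(\xi+h)-\tilde X(\xi)|^2\le L^2\sum_{k\in S}h_k^2$. Summing over shifts shows that $\tilde F_a$ is $L\sqrt K$-Lipschitz. For these maps, the right side of (14) is $\pi L\sqrt{2N}\,\delta^{1/4}$. This proves (6). ∎

### Proof of Theorem 7(b)

The lower bound for $p>2$ rests on the following construction.

**Lemma 12 (Systems with slowly changing labels).** Let the input be white, and let $r,m,n\ge2$ be integers with $m^{r-1}\ge n$. Put

$$a=\frac1{2(rm)^{1/p}},\qquad z=\frac1{r\sqrt{2\log m}},\qquad\varepsilon=az.$$

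There is a class of $2^n$ systems, with $|f|\le\varepsilon$ and $\Gamma_p(f)\le1$, for which $R_N^{\rm tr}\ge\varepsilon^2/40$ whenever $mn\ge8rN$.

**Proof:** Split the first $rm$ components of $x$ into $r$ consecutive blocks of length $m$. In block $i$, let $k_i\in\{0,\dots,m-1\}$ be the position of the first maximum, and let $G_i$ be the gap between the two largest entries. Define

$$\Delta(x)=\min\{z,G_1,\dots,G_r\},\qquad\nu(x)=\Big[\sum_{i<r}m^{i-1}\big((k_i-k_r)\bmod m\big)\Big]\bmod n.$$

We call $\nu(x)$ the label of $x$. For signs $s=(s_0,\dots,s_{n-1})$, let

$$f_s(x)=a\,s_{\nu(x)}\Delta(x).$$

*Gain.* The function $\Delta$ is 2-Lipschitz in the sup norm of the first $rm$ components. If $x$ and $x'$ have different labels, the segment joining them contains a point where some block has a tied maximum. There $\Delta=0$, so $\Delta(x)+\Delta(x')$ is at most twice the distance between $x$ and $x'$. Hence $f_s$ is $2a$-Lipschitz in this norm, and $\Gamma_p(f_s)\le2a(rm)^{1/p}=1$.

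*Size.* By exchangeability, the $k_i$ are independent, uniform and independent of the gaps. Thus $\nu$ is independent of $\Delta$, and each label has probability at least $1/(2n)$. By (10), $\mathbb P(\Delta=z)\ge e^{-3/2}$.

*Unseen labels.* When $t$ increases by one, the sample achieving the maximum in a given block changes with probability $2/(m+1)$. If this happens in no block, all the $k_i$ increase by one and the label is unchanged. The expected number of distinct labels in the trajectory is therefore at most $1+2rN/m\le3n/4$.

Draw $s$ uniformly. Given the data, the signs of the unseen labels remain uniform. The Bayes risk is thus at least

$$\frac n4\cdot\frac1{2n}\cdot a^2\,\mathbb E\Delta^2\ge\frac{\varepsilon^2}{40}.\qquad∎$$

**The case $2<p\le\infty$.** Take $r=\lceil\beta\rceil+2$ and $m_j=2^j$. The corresponding amplitudes satisfy $\varepsilon_j\asymp2^{-j/p}j^{-1/2}$. Put $n_j=\lceil2\varepsilon_j^{-\beta}\rceil$. For $j\ge j_0$ we have $m_j^{r-1}\ge n_j$, so Lemma 12 provides classes $\mathcal F_j$. Let

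$$\mathcal F=\{0\}\cup\bigcup_{j\ge j_0}\mathcal F_j .$$

An $\varepsilon$-net consists of $0$ and of the classes $\mathcal F_j$ with $\varepsilon_j>\varepsilon$. There are at most $C\varepsilon^{-2}$ such classes, each of log-cardinality at most $C\varepsilon^{-\beta}$. Hence (4) holds.

For large $N$, take the least $j$ with $m_jn_j\ge8rN$. Then $m_jn_j\asymp N$ and $j\asymp\log N$. If $p=\infty$, this gives $\varepsilon_j^2\asymp1/\log N$. If $p<\infty$, it gives $N\asymp\varepsilon_j^{-(p+\beta)}j^{-p/2}$. In both cases $R_N^{\rm tr}(\mathcal F)\ge\varepsilon_j^2/40\ge cr_N$.

**The case $p=2$.** This is the classical argument. Let $\mathcal F$ consist of $0$ and of the delays $2^{-j}x(k)$, with $j\ge1$ and $0\le k<\lceil4\exp(2^{j\beta})\rceil$. Again (4) holds. Take the least $j$ with $2N\le\sigma^22^{j(2+\beta)}$. By Fano's inequality, every test among the delays of level $j$ has error at least $1/4$. Their mutual distance is $\sqrt2\,2^{-j}$, so the risk is at least $4^{-j}/8\ge cr_N$. ∎

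### Proof of Proposition 10

Consider the maps $g\mapsto(g(x_t)-g(x_t'))_{|t|\le k}/\|u-u'\|_2$, indexed by $k$ and by inputs with $0<\|u-u'\|_2<\infty$. They are bounded operators from $\mathcal H$ to $\ell_2$, and they are pointwise bounded. The Banach–Steinhaus theorem gives $L$.

**Comparison of the two norms.** Let $n$ attain $\gamma_N$, and let $\mathcal V$ be the span of $\rho_1,\dots,\rho_n$. For $\lambda>0$, equip $\mathcal V$ with the squared norm $\|h\|_x^2+\lambda\|h\|_{\mathcal H}^2$. Its unit sphere has a $1/4$-net of at most $9^n$ points, each of gain at most $L/\sqrt\lambda$.

Apply (9) with $z=1/9$. Outside an event of probability at most $4\cdot9^ne^{-N\lambda/(324L^2)}$, the quadratic form $\|h\|_x^2-\|h\|_N^2$ has modulus at most $1/4$ on the net. It then has modulus at most $1/2$ on the sphere, which implies

$$\|h\|_x^2\le2\|h\|_N^2+\lambda\|h\|_{\mathcal H}^2\qquad\forall h\in\mathcal V.$$

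The least $\lambda^*\ge0$ for which this holds therefore satisfies $\mathbb E\lambda^*\le CL^2n/N$.

For $h$ orthogonal to $\mathcal V$, we have $\|h\|_x^2\le\tau_n\|h\|_{\mathcal H}^2$ and $\|h\|_N^2\le\hat\tau\|h\|_{\mathcal H}^2$, where $\hat\tau=\sum_{j>n}\zeta_j\|\rho_j\|_N^2$ has mean $\tau_n$. Decomposing any $h\in\mathcal H$ into these two parts gives

$$\|h\|_x^2\le4\|h\|_N^2+Z\|h\|_{\mathcal H}^2,\qquad Z=\lambda^*+4\hat\tau+\tau_n,\qquad\mathbb EZ\le C\gamma_N.\tag{17}$$

**In-sample error.** Let $[h]^2=\|h\|_N^2+\gamma\|h\|_{\mathcal H}^2$, and let $\mathcal R$ be the linear map from output vectors to solutions of (1). Identifying a system with its sampled outputs, for fixed $g\in\mathcal H$ we have

$$\hat g-g=\mathcal R(f-g)+(\mathcal Rg-g)+\mathcal Re .$$

The normal equations give $[\mathcal R(f-g)]\le\|f-g\|_N$ and $[\mathcal Rg-g]^2\le\gamma\|g\|_{\mathcal H}^2$.

Let $\hat T$ be the operator on $\mathcal H$ with quadratic form $\|\cdot\|_N^2$. In the basis $\sqrt{\zeta_j}\rho_j$, its diagonal entries have means $\zeta_j$. Concavity of $t/(t+\gamma)$ then yields

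$$\mathbb E\,[\mathcal Re]^2=\frac{\sigma^2}N\,\mathbb E\operatorname{tr}\big(\hat T(\hat T+\gamma I)^{-1}\big)\le\frac{\sigma^2d(\gamma)}N .$$

Choose $g$ attaining $\mathcal A(\gamma)$. Then $\mathbb E\,[\hat g-g]^2\le3(\mathcal A(\gamma)+\sigma^2d(\gamma)/N)$. By (17), $\|\hat g-g\|_x\le(4+Z/\gamma)^{1/2}[\hat g-g]$. Cauchy–Schwarz and the triangle inequality give (8).

Finally, if $\gamma\ge\gamma_N$, then $d(\gamma)/N\le(n+\tau_n/\gamma)/N\le\gamma/L^2+1/N$. Also $\mathcal A(\gamma)\to0$ as $\gamma\to0$ for $f$ in the closure of $\mathcal H$. This proves consistency. ∎
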